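# Euclidean Projections onto the Intersection of Norm Balls in Linear and Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Models that are sparse both in their entries and in their groups can be learned by projecting repeatedly onto the intersection of an $\ell_1$ ball and an $\ell_{1,q}$ ball, with $q=2$ or $\infty$. Su, Yu and Fei-Fei reduced this projection to bisection on a monotone function. With the fastest known inner solvers, bisection takes $O(nL)$ operations for $L$ bits of accuracy in dimension $n$. We give faster deterministic algorithms in the real-number model. For $q=\infty$ we compute the exact projection in $O(n)$ operations, which is optimal. For $q=2$ we obtain $L$ bits in $O(n+g\log L)$ operations, where $g$ is the number of groups. The constants are absolute, and no nondegeneracy is assumed. The second bound rests on a stronger monotonicity theorem, which compares the dual objective with an approximation of it. We also prove that for $q=2$ an exact answer is impossible in this model and that $\Omega(n+\log L)$ operations are necessary.

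## 1. Introduction

An $\ell_1$ constraint selects individual features, and an $\ell_{1,q}$ constraint selects groups of features. The sparse group lasso combines the two effects (Friedman et al., 2010). To impose both constraints, a projected gradient method must compute at every iteration

$$\mathbf x^*=\arg\min_{\mathbf x}\Big\{\tfrac12\|\mathbf x-\mathbf c\|_2^2\ \Big|\ \|\mathbf x\|_{1,q}\le\tau_1,\ \|\mathbf x\|_1\le\tau_2\Big\},\tag{1}$$

where $\mathbf c\in\mathbb R^n$ is divided into $g$ disjoint groups.

The main theorem of (Su et al., 2012) describes the multiplier of the $\ell_1$ constraint as the root of a continuous monotone function on $[0,\|\mathbf c\|_\infty]$. Thus $L$ bisection steps enclose it in an interval of length $2^{-L}\|\mathbf c\|_\infty$. Each step projects a full vector onto an $\ell_{1,q}$ ball. Faster inner projections reduce the cost of a step but leave the factor $L$.

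In this paper we remove that factor for $q=\infty$. For $q=2$ we replace it by $\log L$, which multiplies only the number of groups.

| Method | $q=2$ | $q=\infty$ |
|---|---|---|
| Su et al. (2012) | $O((n+g\log g)L)$ | $O(nL\log n)$ |
| Bisection with a linear-time inner solver (Xiang et al., 2012; Condat, 2026) | $O(nL)$ | $O(nL)$ |
| **This paper** | $O(n+g\log L)$ | $O(n)$, exact |
| Lower bound | $\Omega(n+\log L)$ | $\Omega(n)$ |

*Table 1. Worst-case operation counts for problem (1).*

There are three contributions. First, for $q=2$ we show that the root can be localized from approximate group norms, however flat the auxiliary function is (Theorem 1). This gives convergence of order $3/2$ at a cost of $O(g)$ per round (Theorem 2). Second, for $q=\infty$ we find both multipliers exactly in linear time (Theorem 3). Third, we prove a lower bound (Theorem 4), by which the algorithm for $q=2$ is optimal when $g\ge2$ is fixed and when $g\log L=O(n)$. We do not know whether the product $g\log L$ is necessary in general. These are worst-case results with large constants, and we make no claim about practical speed.

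## 2. Related Work

Projection onto a single ball is well understood. Median search handles the $\ell_1$ ball, and hence the $\ell_{1,2}$ ball, in linear time (Brucker, 1984). For the $\ell_{1,\infty}$ ball, the $O(n\log n)$ bound of (Quattoni et al., 2009) was recently improved to $O(n)$ by (Condat, 2026). We use Condat's weighted median of group pivots in Sec 4.2.

For the intersection, (Su et al., 2012) and (Xiang et al., 2012) use bisection, the latter for $q=2$ with linear time per step. The case of one group with $q=2$ is studied in (Liu et al., 2019). Separable quadratic programs with a fixed number of coupling constraints can be solved in linear time (Megiddo & Tamir, 1993). In (1), however, each group also ties together arbitrarily many variables, and for $q=2$ the feasible set is not polyhedral.

Several of our tools are classical. Lemma 2 adapts multidimensional parametric search (Cohen & Megiddo, 1993; Toledo, 1992) to the prune-and-search technique of (Megiddo, 1984). We linearize quadratic terms with an extra variable, as in (Dyer, 1986). Geometric bisection followed by a superlinear iteration appears in (Ye, 1994). Taylor models of the inner functions of a composite objective are studied in (Nabou & Necoara, 2022), and measuring their error against curvature follows the idea of self-concordance (Nesterov & Nemirovskii, 1994). Our lower bound is in the spirit of (Renegar, 1987) on polynomial zeros and (Bajaj, 1988) on the algebraic degree of geometric optima.

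## 3. Notations and Definitions

Write $\mathbf c=[\widetilde{\mathbf c}_1;\dots;\widetilde{\mathbf c}_g]$, with entries $c_{ij}$, and $\|\mathbf c\|_{1,q}=\sum_i\|\widetilde{\mathbf c}_i\|_q$. Both balls are invariant under sign changes, so we assume $\mathbf c\ge0$. We also assume $\tau_1,\tau_2>0$ and $C:=\|\mathbf c\|_\infty>0$, since otherwise $\mathbf x^*=0$. The positive part $(\cdot)_+$ and subtraction of a scalar act entrywise. The functions

$$r_i(s)=\|(\widetilde{\mathbf c}_i-s)_+\|_2,\qquad \varphi_i(s)=\|(\widetilde{\mathbf c}_i-s)_+\|_1$$

are convex and nonincreasing. We write $\psi'(z;v)$ for the one-sided directional derivative of $\psi$.

Arithmetic operations, comparisons, and taking a real root of a nonzero polynomial of degree at most three have unit cost. A program has finitely many rational constants and receives the accuracy as an integer $L\ge2$. No roots are needed for $q=\infty$. If only square roots are available, our bound for $q=2$ grows by an additive $O(L)$ (Appendix C). Medians, weighted medians, and the solution $\mu$ of $\sum_j(v_j-\mu)_+=\tau$ for $\tau>0$ take linear time (Blum et al., 1973; Brucker, 1984).

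Both algorithms search for an unknown point $z$ in a set $K$. Here $K$ is either a rectangle in $\mathbb R^2$ or

$$K=\{(t,s,u)\mid t_0\le t\le t_1,\ a\le s\le b,\ s^2\le u\le b^2\},\qquad 0\le a<b.\tag{2}$$

A *query* names an affine function $A$ and is answered by "$A(z)\ge0$" or "$A(z)\le0$". The *cell* is the set of points of $K$ consistent with all answers so far.

**Lemma 1** (Megiddo, 1984). *There is a constant $\beta>0$ such that, given $m$ affine functions in dimension at most three, $O(1)$ queries and $O(m)$ operations determine a weak sign, valid on the resulting cell, for at least $\beta m$ of them.*

Let $\Psi$ be convex and Lipschitz on $K$. A *locator* for $\Psi$ is a deterministic procedure that asks queries and then outputs $O(1)$ numbers describing:

- a polynomial $Q$ of degree at most two that equals $\Psi$ on the final cell;
- a constant-time rule giving, for each $z$ in that cell, vectors $v_1,v_2$ with $\Psi'(z;z'-z)=\max_j v_j\cdot(z'-z)$ for all $z'\in K$.

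**Lemma 2.** *Suppose a locator asks at most $N\ge1$ queries. Suppose it performs at most $m_k$ operations between its $k$th answer and its next query or termination, with $m_0$ bounding the initial work. Then a minimizer of $\Psi$ on $K$ can be computed in*

$$O\Big(N^8+\sum_{k=0}^N(k+1)^3m_k\Big)$$

*operations. No roots are used if $K$ is a rectangle.*

In particular, suppose a locator works in rounds on data of initial size $m$. If each round takes time linear in the current size, asks $O(1)$ queries and removes a fixed fraction of the data, then $N=O(\log(m+1))$ and $m_k=O(1+m\rho^k)$ for a constant $\rho<1$. The minimization then costs $O(m)$.

## 4. Euclidean Projection on the $(\ell_1+\ell_{1,q})$-norm Ball

We treat $q=2$ first and then $q=\infty$. The theorems are proved in the text. The duality facts and the details of the search are proved in the appendix.

### 4.1. Euclidean Projection on the $(\ell_1+\ell_{1,2})$-norm Ball

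We state the dual problem (Sec 4.1.1), reduce it to one variable (Sec 4.1.2), and then localize that variable (Sec 4.1.3).

#### 4.1.1. Problem Formulation

Let $t\ge0$ and $s\ge0$ be the multipliers of the group constraint and the $\ell_1$ constraint. For either value of $q$, define

$$\mathbf x(t,s)=\arg\min_{\mathbf x}\ \tfrac12\|\mathbf x-\mathbf c\|_2^2+t\|\mathbf x\|_{1,q}+s\|\mathbf x\|_1,$$

$$\Phi(t,s)=\tfrac12\|\mathbf x(t,s)\|_2^2+\tau_1t+\tau_2s.$$

**Proposition 1.** *The function $\Phi$ is convex and continuously differentiable on $\mathbb R_+^2$, with*

$$\nabla\Phi(t,s)=\big(\tau_1-\|\mathbf x(t,s)\|_{1,q},\ \tau_2-\|\mathbf x(t,s)\|_1\big).$$

*It attains its minimum. Every minimizer lies in $[0,\|\mathbf c\|_1]\times[0,C]$ and satisfies $\mathbf x(t,s)=\mathbf x^*$.*

#### 4.1.2. Parameterizing the Solution by Optimal Dual Variables

For $q=2$ we have

$$\widetilde{\mathbf x}_i(t,s)=\Big(1-\frac t{r_i(s)}\Big)_+(\widetilde{\mathbf c}_i-s)_+,\qquad \Phi(t,s)=\frac12\sum_i(r_i(s)-t)_+^2+\tau_1t+\tau_2s,\tag{3}$$

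where $\widetilde{\mathbf x}_i=0$ if $r_i(s)=0$. Let $\mathbf x(s)$ be the projection of $(\mathbf c-s)_+$ onto the $\ell_{1,2}$ ball of radius $\tau_1$, and put

$$f(s)=\|\mathbf x(s)\|_1-\tau_2.$$

This is the auxiliary function of (Su et al., 2012), extended to all $s\ge0$. The next proposition restates their reduction and adds the estimate (4).

**Proposition 2.** *The function $f$ is continuous and nonincreasing. If $f(0)\le0$, then $\mathbf x^*=\mathbf x(0)$. Otherwise the roots of $f$ are exactly the $s$-coordinates of the minimizers of $\Phi$, and $\mathbf x(s)=\mathbf x^*$ at every root. In that case, define $\bar s\in(0,C)$ by $\|(\mathbf c-\bar s)_+\|_1=\tau_2$. Every minimizer $(t,s)$ satisfies*

$$s\le\bar s\le s+t.\tag{4}$$

#### 4.1.3. Determining the Dual Variables

Newton's method has no evident uniform guarantee here, because $f$ has kinks and may be almost flat. We instead approximate each $r_i$ separately and keep the positive parts in (3) exact.

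Let $r,p$ be convex Lipschitz functions on a compact interval $I$, and let $d>0$. Call $p$ *$d$-compatible* with $r$ if, for all $s,s'\in I$ with $|s-s'|=d$,

$$r(s')\ge p(s)+p'(s;s'-s),\qquad p(s)\ge r(s')+r'(s';s-s').\tag{5}$$

In words, each function lies above the tangent of the other at distance $d$ from the point of tangency.

**Theorem 1.** *Let $H:\mathbb R^m\to\mathbb R$ be convex, differentiable and nondecreasing in each coordinate. Let $p_i$ be $d$-compatible with $r_i$ on $I$ for $i=1,\dots,m$. Put*

$$F(s)=H(\mathbf r(s))+\tau_2s,\qquad G(s)=H(\mathbf p(s))+\tau_2s.$$

*1) If $s,s'\in I$ and $|s-s'|=d$, then $G'(s;s'-s)+F'(s';s-s')\le0$.*

*2) Every minimizer of $G$ on $I$ is within distance $d$ of a minimizer of $F$ on $I$.*

For $\mathbf p=\mathbf r$, part 1 is the monotonicity of the dual derivative on which bisection rests. Part 2 needs no lower bound on the curvature of $F$.

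**Proof:** Put $\mathbf y=\nabla H(\mathbf p(s))$ and $\mathbf y'=\nabla H(\mathbf r(s'))$. Both are nonnegative. The chain rule and (5) give

$$\begin{aligned}G'(s;s'-s)+F'(s';s-s')&=\sum_i y_i\,p_i'(s;s'-s)+\sum_i y_i'\,r_i'(s';s-s')\\&\le-(\mathbf y'-\mathbf y)\cdot(\mathbf r(s')-\mathbf p(s))\le0,\end{aligned}$$

where the last step is the monotonicity of $\nabla H$.

Now let $\hat s$ minimize $G$. If $s'=\hat s+d$ lies in $I$, then $G'(\hat s;d)\ge0$, so $F'(s';-d)\le0$. Since $F$ is convex, it is nondecreasing to the right of $s'$. Likewise it is nonincreasing to the left of $\hat s-d$, if that point lies in $I$. Its minimum is therefore attained in $I\cap[\hat s-d,\hat s+d]$. $\square$

Algorithm 1 maintains a *bracket* $[a,b]$ that contains a root of $f$. A *test* at $\mu\in(a,b)$ sets $a=\mu$ if $f(\mu)>0$, and $b=\mu$ otherwise. Steps 2–4 prepare the bracket with a few tests, and step 5 applies Theorem 1.

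**Algorithm 1** $\ell_1+\ell_{1,2}$ Projection

1. Round $L$ up to a power of two. If $f(0)\le0$, return $\mathbf x(0)$. Otherwise set $[a,b]=[0,\bar s]$.
2. While more than $g/L^8$ entries of $\mathbf c$ lie in $(a,b)$, test at their median.
3. Use tests to binary search the points $\mu_j=\bar s-2^{-j}C$, $0\le j\le L$, until none lies in $(a,b)$. If $a\ge\mu_L$, go to step 6. Otherwise take $j$ with $[a,b]\subseteq[\mu_{j-1},\mu_j]$ and fix $\theta=2^{-j}C$.
4. Put $\kappa=L^8n/g$. For the current bracket write $w=b-a$ and $\omega=64\sqrt\kappa\,w/\theta$. While $\omega>1/16$, test at the midpoint.
5. While $w>2^{-L}C$: put $d=w\sqrt\omega/2$, find a minimizer $\hat s$ of the model $G$ defined below, and replace $[a,b]$ by $[a,b]\cap[\hat s-d,\hat s+d]$.
6. Return $[a,b]$ and $\mathbf x(b)$.

To define the model on $I=[a,b]$, omit the groups with $r_i(a)\le\theta$. Over the remaining groups, let

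$$H(\mathbf y)=\min_{t\ge\theta}\Big\{\frac12\sum_i(y_i-t)_+^2+\tau_1t\Big\}.\tag{6}$$

This function is nondecreasing, and it is convex by partial minimization. It is differentiable, because at every point a differentiable majorant touches it: fix a minimizing $t$.

Call a remaining group *regular* if it has at most $\kappa$ entries and none of them lies in $(a,b)$. Call it *exceptional* otherwise. By step 2 and the choice of $\kappa$, at most $2g/L^8$ groups are exceptional.

- For a regular group, $p_i$ is the second-order Taylor polynomial of $r_i|_I$ at $a$.
- For an exceptional group, $p_i$ is the piecewise linear interpolant of $r_i$ on the grid dividing $I$ into $2^L$ equal parts. This grid is never stored.

The model is $G(s)=H(\mathbf p(s))+\tau_2s$.

**Lemma 3.** *In every round of step 5, each $p_i$ is convex and $d$-compatible with $r_i$ on $I$.*

**Proof:** Consider a regular group and drop its index. On $I$ we have $r(s)^2=k(\mu-s)^2+\sigma$. Here $k\le\kappa$ counts the entries that are at least $b$, $\mu$ is their mean, and $\sigma\ge0$. Since $r$ is $\sqrt\kappa$-Lipschitz and $r(a)>\theta$,

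$$r(a)\ge r(s)\ge r(a)-\sqrt\kappa\,w\ge(1-\omega/64)\,r(a)>0.$$

Moreover $r''=k\sigma/r^3$. Put $h=r''(a)\ge0$ and $\eta=\omega/16$. Since $(1-x)^{-3}\le1+4x$ on $[0,1/16]$, we have $h\le r''\le(1+\eta)h$ on $I$. Hence

$$|p-r|\le\eta hw^2/2,\qquad |p'-r'|\le\eta hw.$$

At distance $d$, the function $r$ exceeds its own tangent by at least $hd^2/2$. In each inequality of (5), the left side minus the right side is therefore at least

$$hd^2/2-\eta hw^2/2-\eta hwd.$$

This is nonnegative because $d^2=4\eta w^2$ and $d\le w$.

For an exceptional group, $p$ is convex because it interpolates a convex function. From $w>2^{-L}C$, $\theta\le C$ and $\kappa\ge1$ we get $\omega>64\cdot2^{-L}$, so the mesh $2^{-L}w$ is at most $d$. Suppose $s'=s+d$; the other case is symmetric. Let $\gamma\le s'$ be the first grid point to the right of $s$, and let $\alpha$ be the slope of $p$ on $[s,\gamma]$. Then

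$$r(s')-p(s)=\alpha(\gamma-s)+r(s')-r(\gamma).$$

By convexity, $\alpha\le r'_-(\gamma)\le r'_-(s')$, where $r'_-$ is the left derivative. The displayed quantity therefore lies between $\alpha d$ and $r'_-(s')\,d$, which is (5). $\square$

**Lemma 4.** *Suppose the entries in $(a,b)$ are listed by group, and each group stores the number, sum and sum of squares of its entries that are at least $b$. Then a minimizer of $G$ on $I$ can be computed in $O(g)$ operations.*

**Theorem 2.** *Algorithm 1 uses $O(n+g\log L)$ operations. It returns either $\mathbf x^*$ itself, or an interval of length at most $2^{-L}C$ containing a root of $f$, together with a feasible point $\mathbf x$ of (1) such that*

$$\|\mathbf x-\mathbf x^*\|_2\le\sqrt n\,2^{-L}C.$$

**Proof:** Assume $f(0)>0$. By Proposition 2, $[0,\bar s]$ is a bracket, and tests preserve this property. If $a\ge\mu_L$ in step 3, the bracket is already short enough. Otherwise the index $j$ exists because $\mu_0<0$, and

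$$b-a\le\theta,\qquad \bar s-b\ge\theta.$$

By (4), every minimizer $(t,s)$ of $\Phi$ with $s\in[a,b]$ then has $t\ge\theta$. This remains true as the bracket shrinks.

In step 5, the omitted groups contribute nothing to (3) when $t\ge\theta$ and $s\in I$. So the function $F$ built from (6) is $F(s)=\min_{t\ge\theta}\Phi(t,s)$. The set $[\theta,\infty)\times I$ contains a global minimizer of $\Phi$, so every minimizer of $F$ on $I$ is a root of $f$. By Lemma 3 and Theorem 1, the new interval is again a bracket.

The new width is at most $2d=w\sqrt\omega$, and therefore

$$\omega_{\rm new}\le\omega^{3/2}.$$

Initially $\omega\le1/16$, and always $w\le\omega C$. Step 5 thus ends after $O(\log L)$ rounds.

At the end $f(b)\le0$, so $\mathbf x(b)$ is feasible. If $s^*$ is a root in the bracket, nonexpansiveness of projection gives $\|\mathbf x(b)-\mathbf x(s^*)\|_2\le\sqrt n\,(b-s^*)$.

**Complexity Analysis:** We maintain the data of Lemma 4 throughout. Let $e$ be the number of entries in $(a,b)$. All values $r_i(\mu)$ and $\varphi_i(\mu)$ take $O(g+e)$ operations. The least $t\ge0$ with $\sum_i(r_i(\mu)-t)_+\le\tau_1$ takes $O(g)$ more, and (3) then gives $f(\mu)$. A test, including the update of the data, therefore costs $O(g+e)$.

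Each test in step 2 at least halves $e$, so that step costs $O(n+g\log\kappa)$. Afterwards a test costs $O(g)$. Step 3 makes $O(\log L)$ tests. Its offsets $2^{-j}C$ are obtained as successive geometric means, after computing $2^{-L}$ by repeated squaring. Step 4 starts with $w\le\theta$ and makes $O(\log\kappa)$ tests. Step 5 costs $O(g\log L)$ by Lemma 4, and steps 1 and 6 cost $O(n)$. Finally,

$$g\log\kappa=g\log(n/g)+8g\log L=O(n+g\log L).\qquad\square$$

### 4.2. Euclidean Projection on the $(\ell_1+\ell_{1,\infty})$-norm Ball

For $q=\infty$ the function $\Phi$ is piecewise quadratic, so no model is needed. The function $\varphi_i$ is strictly decreasing on $(-\infty,\max_jc_{ij}]$. As in (Condat, 2026), let $\nu_i(t)$, $t\ge0$, be its inverse there.

**Proposition 3.** *For $q=\infty$, $x_{ij}(t,s)=(\min\{c_{ij},\nu_i(t)\}-s)_+$.*

Thus group $i$ vanishes if $\nu_i=\nu_i(t)\le s$. If $\nu_i\ge s$, then

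$$\begin{gathered}\|\widetilde{\mathbf x}_i\|_2^2=\sum_{j:\,c_{ij}\ge s}(c_{ij}-s)^2-\sum_{j:\,c_{ij}\ge\nu_i}\big[(c_{ij}-s)^2-(\nu_i-s)^2\big],\\ \|\widetilde{\mathbf x}_i\|_\infty=\nu_i-s,\qquad \|\widetilde{\mathbf x}_i\|_1=\sum_{j:\,c_{ij}\ge s}(c_{ij}-s)-t.\end{gathered}\tag{7}$$

An entry equal to a threshold contributes zero to the corresponding sum, so ties may be classified either way.

The comparison of $c_{ij}$ with $s$ involves only $s$, and its comparison with $\nu_i(t)$ involves only $t$. Just one comparison per group involves both multipliers. We postpone it until it has become linear.

**Theorem 3.** *For $q=\infty$, the exact projection (1) can be computed deterministically with $O(n)$ arithmetic operations and comparisons.*

**Proof:** We construct a locator for $\Phi$ on $[0,\|\mathbf c\|_1]\times[0,C]$. Each group has a list $U_i$ of entries not yet compared with $s$, and a list $V_i$ of entries not yet compared with $\nu_i(t)$. An entry leaves a list as *high* or *low*, meaning at least or at most the threshold throughout the cell. For each list we store the number, sum and sum of squares of the high entries.

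Initially every group is *live* and both lists hold all its entries, except that one maximal entry leaves $V_i$ as high. The locator repeats the following round while a live group remains, skipping any step that has no data.

**Algorithm 2** One round of the $\ell_1+\ell_{1,\infty}$ locator

1. Let $\mu$ be the median of all entries in the lists $U_i$. Query $s-\mu$. If $s\ge\mu$, remove from these lists all entries $\le\mu$ as low. If $s\le\mu$, remove all entries $\ge\mu$ as high.
2. For each nonempty $V_i$, compute its median $\mu_i$ and $t_i=\varphi_i(\mu_i)$. Let $\hat t$ be the weighted median of the $t_i$, with weights $|V_i|$. Query $t-\hat t$.
   - If $t\ge\hat t$, then in each group with $t_i\le\hat t$, remove from $V_i$ all entries $\ge\mu_i$ as high.
   - If $t\le\hat t$, then in each group with $t_i\ge\hat t$, remove from $V_i$ all entries $\le\mu_i$ as low.
3. Apply Lemma 1 to the functions $\nu_i(t)-s$ of the live groups with $U_i=V_i=\emptyset$. Retire the groups whose sign is determined.

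Step 2 is correct because $\nu_i$ is decreasing and $\nu_i(t_i)=\mu_i$. The entries remaining in $V_i$ lie between its low and its high entries, so $t_i$ is computed from the stored sums in $O(|V_i|)$ operations.

In step 3, let $k_i\ge1$ and $\sigma_i$ be the number and sum of the entries that left $V_i$ as high. Then $\nu_i(t)=(\sigma_i-t)/k_i$ on the cell, and Lemma 1 is applied to this affine expression.

A retired group either vanishes on the cell or obeys (7) there. Its contribution to $\Phi$ is then quadratic and its contribution to $\nabla\Phi$ is affine. The coefficients come from the stored sums in $O(1)$ operations, and we add them to running totals. When no group is live, the totals give $Q$ and $v_1=v_2=\nabla\Phi$. So the procedure is a locator.

**Complexity Analysis:** Let $m=\sum_{i\text{ live}}(1+|U_i|+|V_i|)$. Initially $m\le3n$, and a round costs $O(m)$. At the start of a round, let $n_U=\sum_i|U_i|$ and $n_V=\sum_i|V_i|$, and let $n_0$ count the live groups with both lists empty. Then $m\le2n_U+2n_V+n_0$. The round reduces $m$ by at least

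$$\tfrac12n_U+\tfrac14n_V+\beta n_0\ge\min\{\tfrac18,\beta\}\,m.$$

By Lemma 2 and the remark after it, a minimizer $(t,s)$ is found in $O(n)$ operations. Computing all $\nu_i(t)$ takes $O(n)$ more, and Propositions 1 and 3 give $\mathbf x^*$. $\square$

## 5. Lower Bounds

Writing the output takes $\Omega(n)$ operations, so Theorem 3 is optimal. We now show that the term $\log L$ cannot be avoided for $q=2$.

**Theorem 4.** *Let $q=2$ and*

$$\widetilde{\mathbf c}_1=(\tfrac{11}4,\tfrac54),\qquad\widetilde{\mathbf c}_2=(\tfrac94,\tfrac74),\qquad\tau_1=2,\qquad\tau_2=\tfrac{13}5.$$

*No program in the model of Sec 3 computes $\mathbf x^*$ or the root of $f$ exactly. Approximating either within $O(2^{-L})$ requires $\Omega(\log L)$ operations.*

Padding with zeros gives the worst-case bound $\Omega(n+\log L)$ for computing the projection to this accuracy, whenever $g\ge2$ and $n\ge g+2$.

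**Proof:** For $s\in[0,1]$ put $v=2-s$ and $S=r_1+r_2>2$. We have $r_1^2=2v^2+\frac98$ and $r_2^2=2v^2+\frac18$. Hence

$$r_{1,2}=\tfrac12(S\pm S^{-1}),\qquad16v^2=(2S^4-5S^2+2)/S^2.$$

The groups of $\mathbf x(s)$ have norms $y_{1,2}=1\pm\frac1{2S}$, so

$$f(s)=2v\Big(\frac{y_1}{r_1}+\frac{y_2}{r_2}\Big)-\frac{13}5=\frac{4v(2S^3-1)}{S^4-1}-\frac{13}5.$$

Since $r_1>r_2$, $y_1>y_2$ and $y_1+y_2=2$,

$$f(0)\ge\frac8{\sqrt{73/8}}-\frac{13}5>0,\qquad f(1)\le\frac2{\sqrt{25/8}}+\frac2{\sqrt{17/8}}-\frac{13}5<0.$$

All roots therefore lie in $(0,1)$. At a root, $S=1/(\|\widetilde{\mathbf x}_1^*\|_2-\|\widetilde{\mathbf x}_2^*\|_2)$. As $S$ is strictly decreasing in $s$, the root $s^*$ is unique. Squaring the root equation gives $25(2S^4-5S^2+2)(2S^3-1)^2=169S^2(S^4-1)^2$, that is,

$$31S^{10}-500S^8-200S^7+538S^6+500S^5+50S^4-200S^3-294S^2+50=0.$$

By Eisenstein's criterion at $2$, $S$ has degree $10$ over $\mathbb Q$.

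Every computed number lies in a tower of field extensions of degree at most three, so its degree is not divisible by $5$. The number $S$ can be computed from $s^*$, and also from $\mathbf x^*$. Hence $s^*$ and at least one coordinate of $\mathbf x^*$ are algebraic numbers that no program computes. Let $\xi$ be such a number.

We use standard properties of the absolute logarithmic height $\operatorname{ht}$ (Bombieri & Gubler, 2006, Chapter 1). The result of an arithmetic operation, or a root of a nonzero polynomial, has height at most $\log2$ plus the sum of the heights of the operands or coefficients. For algebraic $\alpha\ne\xi$, Liouville's inequality states that

$$-\log|\alpha-\xi|\le[\mathbb Q(\alpha,\xi):\mathbb Q]\,\big(\operatorname{ht}(\alpha)+\operatorname{ht}(\xi)+\log2\big).$$

The inputs and constants have height $O(\log L)$. After $T$ operations, any computed $\alpha$ has degree at most $3^T$ and height $O(4^T\log L)$. So $|\alpha-\xi|=O(2^{-L})$ implies $L=O(12^T\log L)$, and $T=\Omega(\log L)$. $\square$

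## Appendix

### A. Duality

**Proof of Proposition 1.** Let $\mathbf x=\mathbf x(t,s)$. Optimality under rescaling of $\mathbf x$ gives $\langle\mathbf c-\mathbf x,\mathbf x\rangle=t\|\mathbf x\|_{1,q}+s\|\mathbf x\|_1$. The Lagrange dual function of (1) is therefore $\frac12\|\mathbf c\|_2^2-\Phi(t,s)$, so $\Phi$ is convex. The inner minimizer is unique and continuous in $(t,s)$, and Danskin's theorem gives the gradient.

The origin is strictly feasible. Hence the dual optimum is attained, and at each dual optimum $\mathbf x^*$ minimizes the Lagrangian. If $t>\|\mathbf c\|_1$ or $s>C$, then $\mathbf x=0$ and the corresponding partial derivative of $\Phi$ is positive. Such a point is not a minimizer. $\square$

**Proof of (3) and Proposition 3.** The minimizer $\mathbf x(t,s)$ is nonnegative and vanishes wherever $c_{ij}\le s$. On such vectors the objective equals

$$\tfrac12\|\mathbf x-(\mathbf c-s)_+\|_2^2+t\|\mathbf x\|_{1,q}$$

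up to a constant, and the unconstrained minimizer of this expression is also such a vector. By Moreau's identity, $\widetilde{\mathbf x}_i$ is $(\widetilde{\mathbf c}_i-s)_+$ minus its projection onto the dual-norm ball of radius $t$.

For $q=2$ this gives (3). For $q=\infty$, the result is zero if $\varphi_i(s)\le t$, that is, if $\nu_i(t)\le s$. Otherwise it is $(\widetilde{\mathbf c}_i-s)_+$ clipped at the level that removes $\ell_1$ mass $t$. That level is $\nu_i(t)-s$. $\square$

**Proof of Proposition 2.** Projection is nonexpansive, so $f$ is continuous. For fixed $s$, minimizing $\Phi(\cdot,s)$ is dual to projecting $(\mathbf c-s)_+$ onto the $\ell_{1,2}$ ball. A minimizing $t$ thus satisfies $\mathbf x(t,s)=\mathbf x(s)$, and $\partial_t\Phi(t,s)(t'-t)\ge0$ for all $t'\ge0$.

Let $F_0(s)=\min_{t\ge0}\Phi(t,s)$. The gradient inequality for $\Phi$ gives $F_0(s')\ge F_0(s)-f(s)(s'-s)$. So $-f$ is a continuous selection of subgradients of the convex function $F_0$, and $F_0'=-f$. With Proposition 1, this proves all claims before (4).

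If $f(0)>0$, then $\|\mathbf c\|_1>\tau_2$, so $\bar s$ exists. Formula (3) implies

$$(c_{ij}-s-t)_+\le x_{ij}(t,s)\le(c_{ij}-s)_+.$$

At a minimizer the middle terms sum to $\tau_2$. Since $\mu\mapsto\|(\mathbf c-\mu)_+\|_1$ is strictly decreasing where positive, (4) follows. $\square$

### B. Multidimensional Search

**Weak answers in Lemma 1.** Megiddo states his result for answers in $\{<,=,>\}$. To use weak answers, maintain the nonempty open polyhedron $P$ defined by the answers passed to his procedure. If a query has constant sign on $P$, answer it directly. Otherwise ask it, and pass on the answer as a strict inequality. Then $P$ stays nonempty and its closure contains the cell. The resulting signs hold on $P$, and hence weakly on the cell. Each check takes constant time because $P$ has $O(1)$ constraints.

**Proof of Lemma 2.** We first solve a small auxiliary problem, and then use it to answer the locator's queries.

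*Small problems.* Let $D$ be $K$ intersected with $O(N)$ linear equations and weak inequalities, and let $Q$ have degree at most two. We claim that $O(N^4)$ operations suffice to minimize $Q$ on $D$ or to report that $D$ is empty.

Let $z$ be the lexicographically least minimizer, comparing $s$ first. The linear constraints tight at $z$ define an affine subspace $E$, which is determined by at most three of them. If the constraint $u\ge s^2$ is absent or slack, then $z$ is a stationary point of $Q|_E$. It is the only one, since otherwise $z$ would be interior to a segment of minimizers.

Suppose instead that $u=s^2$ at $z$. If $E$ contains no line parallel to the $t$-axis, then $t$ is an affine function of $(s,u)$ on $E$. If it contains one, then $Q$ is nonconstant on the parallel line through $z$, by the choice of $z$, and has a local minimum there. The equation $\partial_tQ=0$ then defines $t$ as an affine function of $(s,u)$. In both cases we obtain a graph $t=t(s,u)$ that lies in $E$ and contains $z$.

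If $E$ projects to a point or a line in the $(s,u)$-plane, that projection meets the parabola in at most two points. If it projects onto the plane, then the $s$-coordinate of $z$ locally minimizes $Q(t(s,s^2),s,s^2)$. This polynomial has degree at most four and is nonconstant by the choice of $z$. So $s$ is a root of its derivative, a nonzero polynomial of degree at most three.

Each of the $O(N^3)$ possible subspaces thus supplies $O(1)$ candidates. Checking feasibility costs $O(N)$ per candidate, which proves the claim.

*Answering queries.* We define a recursive routine. Its input is an affine subspace $J$ and a state of the locator. With $D$ the intersection of $J$ and the current cell, it returns a minimizer of $\Psi$ on $D$ together with its vectors $v_1,v_2$, or reports that $D$ is empty.

If $D$ is nonempty, the routine resumes the locator and chooses answers that keep every minimizer in the cell. If the locator terminates, the routine minimizes $Q$ on the current $D$. A query $A$ that is constant on $J$ is answered directly. For any other query, the routine calls itself on $J\cap\{A=0\}$ from the current state, and then restores that state. There are two outcomes.

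- The call reports emptiness. Then $A$ has constant sign on the convex set $D$, and any point of $D$ gives the answer.
- The call returns $z$. Consider the convex set $W=\{z'\in D\mid\Psi'(z;z'-z)<0\}$. If $W$ is empty, then $z$ minimizes $\Psi$ on $D$, and we return it. Otherwise $W$ contains all minimizers on $D$, and it misses $\{A=0\}$ by the optimality of $z$. Any point of $W$ then gives the answer.

To find a point of $W$, split $D$ according to which $v_j\cdot(z'-z)$ is larger and minimize that function on each part. These are two small problems. Calling the routine on the whole space and the initial state minimizes $\Psi$ on $K$.

*Cost.* We restore states by undoing logged writes, at a cost proportional to the work undone. Let $R_j(k)$ bound how often the work following the $k$th answer is executed within a call of dimension $j$. Only subcalls launched at the first $k$ queries can repeat this work. Hence

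$$R_0(k)\le1,\qquad R_j(k)\le1+kR_{j-1}(k),$$

so $R_j(k)\le(k+1)^j$. There are $O(N^3)$ calls, and each solves $O(N)$ small problems. Together these cost $O(N^8)$. $\square$

### C. Minimizing the Model

**Proof of Lemma 4.** The stored sums give each regular model $p_i(s)=\alpha_i+\beta_is+\gamma_is^2$, with $\gamma_i\ge0$, in constant time. Take $K$ as in (2), with $t_0=\theta$ and $t_1$ the maximum of $\theta$ and all values $p_i(a),p_i(b)$. By convexity of the $p_i$, no larger $t$ is needed in (6). Define

$$\Psi(t,s,u)=\frac12\sum_{i\text{ regular}}(\alpha_i+\beta_is+\gamma_iu-t)_+^2+\frac12\sum_{i\text{ exceptional}}(p_i(s)-t)_+^2+\tau_1t+\tau_2s.$$

This function is convex and nondecreasing in $u$. Its minimum over $t$ and $u$ is therefore $G(s)$, and it suffices to minimize $\Psi$ on $K$. We give a locator for each sum.

For the regular sum, apply Lemma 1 repeatedly to the affine functions whose sign is undetermined. Accumulate the quadratic terms of those found nonnegative. The resulting polynomial has the same value and gradient as the sum on the final cell. This uses $O(\log(g+1))$ queries, with $m_k=O(1+g\rho^k)$. If no group is exceptional, Lemma 2 finishes the proof.

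Otherwise $L^8\le2g$. For the exceptional sum, first locate $s$ in one grid interval by $L$ bisection queries, with constant work per query. Then evaluate the exceptional $r_i$ at the endpoints of that interval and of its neighbors. There are at most four such points, so this costs $O(g/L^8)$. Each $p_i(s)-t$ is now affine on the cell, and we apply Lemma 1 repeatedly as before.

To provide derivatives, we also accumulate $\sum_i(p_i(s)-t)_+$ and $\sum_i(p_i(s)-t)_+\delta_i$, with $\delta_i$ the slope of $p_i$ on the located interval, and likewise for each neighbor. These sums are affine on the final cell. They give the derivative in $t$ and both one-sided derivatives in $s$, also at grid points. The left and right choices supply $v_1$ and $v_2$; at $s=a$ or $s=b$ we use the inward slope for both. This locator has

$$m_k=O(1)\quad(k<L),\qquad m_k=O\big(1+gL^{-8}\rho^{k-L}\big)\quad(k\ge L).$$

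Run the two locators alternately, one query each, padding with dummy queries when one finishes. Add their outputs and the linear term. This at most doubles every index $k$, so $N=O(L+\log g)$. By Lemma 2 the cost is

$$O\big((L+\log g)^8+g+L^3gL^{-8}\big)=O(g).\qquad\square$$

**Using only square roots.** Cubic equations arise only in the small problems of Appendix B. Each point produced there is defined by a formula of bounded size in $O(1)$ known numbers, and it affects the locator only through sign tests. We may keep the formula in place of the point. By quantifier elimination (Tarski, 1951), each such test takes $O(1)$ arithmetic operations and comparisons.

At the end of a round of step 5, enclose $\hat s$ in an interval of length $d$ by $O(\log(1/\omega))$ such tests, and enlarge that interval by $d$ on both sides. The new bracket has width at most $3d$, so $\omega_{\rm new}\le\frac32\omega^{3/2}\le\omega^{5/4}$. There are still $O(\log L)$ rounds. The values of $\log(1/\omega)$ at their starts grow geometrically and are $O(L)$, so the extra tests cost $O(L)$ in total. Theorem 2 therefore holds with square roots alone, with the bound $O(n+g\log L+L)$.
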